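\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\ep}{\epsilon_{\pi}}
\newcommand{\emu}{\epsilon_{\mu}}
\newcommand{\eb}{\epsilon_{\beta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{\bf Debiased Estimation of General Treatment Models with the Fewest Outcome Regressions}
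\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a general treatment model, the outcome regression needed for debiasing depends on the unknown parameter. Localized debiased machine learning fits it at an initial estimate, and balanced neural networks weighting also fits its derivative there. Started from a weighting estimator, these methods need weights that converge at rates $N^{-1/4}$ and $N^{-1/6}$, however accurate the regressions are. We determine what any fixed number $m$ of black-box regressions can achieve. If the weights and the regressions have errors $\ep$ and $\emu$, the minimax error for a quantile treatment effect is of order $N^{-1/2}+\ep\emu+\ep^{\alpha_m}$. We find $\alpha_m$ for every integer order of smoothness in the parameter and every schedule of sequential or parallel fits. With two derivatives, one round of two or more fits gives $\alpha_m=3$, while sequential fits give $2,4,7,12,20,\ldots$, the Fibonacci numbers minus one. With $m$ derivatives, sequential fits give $2^m$. A sequential interpolation estimator attains these rates for discrete, continuous and mixed treatments, with exponents that do not depend on the dimension of the parameter. It is semiparametrically efficient when both bias terms are polynomially smaller than $N^{-1/2}$. The lower bound allows arbitrary transformations of the outcome and arbitrary use of the sample, and its last term persists when the regressions are exact.
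\end{abstract}

\section{Introduction}

Debiased estimators of treatment effects combine estimated weights with an estimated outcome regression. Their main attraction is rate double robustness. If the two estimates have errors $\ep=N^{-\zeta_\pi}$ and $\emu=N^{-\zeta_\mu}$, the average treatment effect can be estimated efficiently whenever both are consistent and $\zeta_\pi+\zeta_\mu>1/2$ \citep{ccddhnr}. One outcome regression is enough for this. Quantile effects, and the general treatment models of \citet{ai}, are harder, because the response to be regressed involves the parameter being estimated.

One remedy is to fit a continuum of regressions \citep{belloni}. The localized debiased machine learning (LDML) method of \citet{kallus} fits only one, at an initial estimate with error $\eb=N^{-\zeta_\beta}$, and needs the extra condition $\zeta_\pi+\zeta_\beta\ge1/2$. The balanced neural networks weighting (BNNW) method of \citet{wu} calibrates the weights on this regression and on its derivative in the parameter. If the derivative is estimated well enough, the extra condition weakens to $\zeta_\pi+2\zeta_\beta\ge1/2$. The initial estimate is normally obtained by weighting, so that $\zeta_\beta=\zeta_\pi$, and the two conditions become $\zeta_\pi\ge1/4$ and $\zeta_\pi\ge1/6$. \citet{zhang} relax the requirement on the initial estimate by higher-order influence functions, which exploit smoothness in the covariates. Without such structure, the product $\ep\emu$ is known to be unavoidable for average effects and related functionals \citep{bkw,jin}. In those problems the regression does not depend on the parameter.

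It is therefore natural to ask whether $1/4$ and $1/6$ are real barriers, and how the sequence continues. Regressions are the expensive step of these methods. How many does rate double robustness require?

This paper gives the exact answer. Both barriers are real for procedures that make the same number of fits in a single round. However, two fits made one after the other reach $1/8$. Under the twice differentiability assumed by \citet{wu}, the optimal thresholds for $1,2,3,4,5,\ldots$ fits are
\[
\frac14,\quad\frac18,\quad\frac1{14},\quad\frac1{24},\quad\frac1{40},\quad\ldots,
\]
while no fixed number of fits in one round gets below $1/6$. With more derivatives the threshold for $m$ fits improves to $2^{-m-1}$, and no further. We attain these thresholds by updating the parameter after each fit and interpolating between the old and new fits. The parameter enters a general treatment model through a scalar index, so one-dimensional interpolation is enough whatever its dimension.

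The main technical contribution is the matching lower bound. We show that the statistical problem contains that of locating a zero of a function from $m$ adaptively chosen linear functionals. This links it to a classical subject, from which we borrow the idea of interpolating at successive iterates. Fibonacci growth is familiar from the secant method, and \citet{kt} constructed iterations of order $2^{m-1}$ with $m$ evaluations. Their conjecture that this order is optimal was studied by \citet{woz} and \citet{was}. It was proved by \citet{colbrook}, whose Wronskian argument also covers grouped evaluations; see also \citet{castro}. Colbrook's theorem concerns the local order of deterministic methods that use values of a function and its derivatives. Here a regression can reveal a general linear functional, the sample supplies randomization, and the smoothness is finite. Proposition~\ref{prop:root} gives a non-asymptotic lower bound that allows all three.

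Section~\ref{sec:setting} describes the model and the problem, and Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:theory} states its rate and efficiency, the lower bound, and the resulting number of regressions. The proofs are in the appendices.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{P,2}$ for the $L_2(P)$ norm, $Pf=\int f\,dP$, and $\dist$ for the distance from a point to a set. A class with envelope $F$ is of VC type if its $L_2(Q)$ covering numbers at radius $u\|F\|_{Q,2}$ are at most $(A/u)^v$ for fixed $A,v$, all $0<u\le1$ and all finitely discrete $Q$. Constants $c,C>0$ may change from line to line. They never depend on $N$, $\ep$, $\emu$ or $\eb$. All procedures are assumed measurable.

\section{Settings and Objective}\label{sec:setting}

We observe $N$ independent copies of $(Y,T,X)\sim P$. The treatment $T$ may be discrete, continuous or mixed. Let $\pi_0=d(F_T\otimes F_X)/dF_{T,X}$ be the stabilized weight. A general treatment model consists of a loss $L(y,z)$, with derivative $L'$ in $z$, and a dose-response function $g(t;\bb)$, with gradient $\dot g$ in $\bb\in\Theta\subset\R^p$. Under unconfoundedness the causal parameter $\bb^*$ is the zero of
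\[
\Psi(\bb)=\E[\pi_0(T,X)h(Y,T;\bb)],\qquad h(y,t;\bb)=L'(y,g(t;\bb))\,\dot g(t;\bb).
\]
The regression used for debiasing is $\mu_0(t,x;\bb)=\E[h(Y,T;\bb)\mid T=t,X=x]$. It factors as
\begin{equation}\label{eq:index}
\mu_0(t,x;\bb)=q(g(t;\bb);t,x)\,\dot g(t;\bb),\qquad q(z;t,x)=\E[L'(Y,z)\mid T=t,X=x].
\end{equation}
Put $\mu^*=\mu_0(\cdot\,;\bb^*)$ and let $\Sigma_0$ be the Jacobian of $\Psi$ at $\bb^*$. The efficient influence function is $-\Sigma_0^{-1}\psi$ \citep{ai,wu}, where
\[
\psi=\pi_0(T,X)\{h(Y,T;\bb^*)-\mu^*(T,X)\}+\int\mu^*(T,x)\,dF_X(x)+\int\mu^*(t,X)\,dF_T(t).
\]

\subsection{Problem}\label{sec:problem}

We are given weights $\hp$ with error $\ep$ and an initial estimate $\hb_0$ with error $\eb$. They come from separate data and are treated as fixed. Throughout, $0<\eb\le\ep\le1$, $0\le\emu\le1$, and $M\ge1$ is a constant. The leading case is $\eb=\ep$, since a weighting estimator inherits the rate of its weights \citep[Proposition 1]{wu}.

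A \emph{label} is a function $\varphi(y,t)$ with $|\varphi|\le M$. A \emph{learner} maps each label to a function $\widehat q_\varphi(t,x)$, called a \emph{fit}, such that
\begin{equation}\label{eq:learner}
|\widehat q_\varphi|\le M,\qquad \big\|\widehat q_\varphi-\E[\varphi(Y,T)\mid T,X]\big\|_{P,2}\le\emu .
\end{equation}
Nothing else is known about the learner. Its training data are also separate and treated as fixed.

A \emph{schedule} is a sequence of integers $b_1\le\dots\le b_m$ with $0\le b_i<i$. A \emph{procedure} with this schedule requests $m$ fits. Its $i$th label may depend on the sample, on external randomization, and on the first $b_i$ fits. Its output is any function of the sample, the randomization and all the fits. Thus $b_i\equiv0$ describes one parallel round, and $b_i=i-1$ describes sequential fits. LDML uses one fit. By \eqref{eq:index}, BNNW uses two estimates made in one round, those of $q$ and $\partial_zq$ at $z=g(t;\hb_0)$; Remark~\ref{rem:scope} explains why the second may be counted as a fit.

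Our objective is the smallest error attainable with a given schedule. Suppose that $q$ has $S\ge1$ bounded derivatives in $z$. The answer is governed by the recursion
\begin{equation}\label{eq:e}
e_0=\eb,\qquad e_j=\ep\prod_{i\in A_j}e_{b_i},\qquad A_j=\{\max(1,j-S+1),\ldots,j\}.
\end{equation}
This sequence is nonincreasing. Indeed $e_1=\ep e_0$, and $e_{j+1}/e_j$ equals $e_{b_{j+1}}$ for $1\le j<S$ and $e_{b_{j+1}}/e_{b_{j-S+1}}$ for $j\ge S$, both at most one by induction.

\section{Estimation Method}\label{sec:method}

\subsection{Debiasing by Interpolation}

Let $\widehat q_i$ be the fit for the label $L'(y,z_i(t))$, where $z_i(\cdot)$ is a chosen \emph{node}. In view of \eqref{eq:index}, we estimate $\mu_0$ from the last $\min(j,S)$ of the first $j$ fits by Lagrange interpolation at each $t$:
\begin{equation}\label{eq:muhat}
\widehat\mu_j(t,x;\bb)=\dot g(t;\bb)\sum_{i\in A_j}\ell_{ji}(t;\bb)\,\widehat q_i(t,x),\qquad
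\ell_{ji}(t;\bb)=\prod_{k\in A_j\setminus\{i\}}\frac{g(t;\bb)-z_k(t)}{z_i(t)-z_k(t)}.
\end{equation}
For a block $I_j$ of $n_j$ observations, let $\PP_j$ be its empirical measure, and let $\UU_jf$ be the average of $f(T_k,X_l)$ over distinct $k,l\in I_j$. The weighted score, corrected by the imbalance of $\widehat\mu_j$, is
\begin{equation}\label{eq:Psihat}
\widehat\Psi_j(\bb)=\PP_j\big[\hp\,\{h(\cdot\,;\bb)-\widehat\mu_j(\cdot\,;\bb)\}\big]+\UU_j\,\widehat\mu_j(\cdot\,;\bb).
\end{equation}
Its bias is at most $\ep$ times the error of $\widehat\mu_j$. The interpolation error is of the order of the product of the distances to the nodes, and the $i$th node can be placed within about $e_{b_i}$ of $g(\cdot\,;\bb^*)$. This is the origin of \eqref{eq:e}.

The obvious nodes $g(\cdot\,;\hb_{b_i})$ cannot be used as they stand. Two estimated dose-response curves may cross, and near a crossing \eqref{eq:muhat} magnifies the regression errors without bound. We therefore shift each curve by a multiple of its own error bound.

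\subsection{Full Algorithm}

Let $N\ge8m$ and $n=2\lceil\ep N/(8m)\rceil$. Split the sample into blocks $I_1,\ldots,I_{m-1}$ of size $n$ and a last block $I_m$, whose size is then at least $N/2$. For a tuning constant $\Lambda\ge2$, put $\omega=n^{-1/2}+\ep\emu$ and
\[
r_0=\eb,\qquad r_j=\min\Big\{r_{j-1},\ \Lambda\Big(\omega+\ep\prod_{i\in A_j}r_{b_i}\Big)\Big\},\qquad \delta_i=16M\,4^{m-i}r_{b_i}.
\]

\begin{algo}[Sequential interpolation]\label{alg}
For $j=1,\ldots,m$:
\begin{enumerate}
\item Set $z_j(t)=g(t;\hb_{b_j})+\delta_j$ and obtain the fit $\widehat q_j$ for the label $L'(y,z_j(t))$.
\item If $j<m$ and $r_j=r_{j-1}$, or if two nodes in \eqref{eq:muhat} meet, set $\hb_j=\hb_{j-1}$. Otherwise let $\hb_j$ minimize $\|\widehat\Psi_j\|$, to within $1/N$, over
\[
\mathcal B_j=\{\bb\in\Theta:\|\bb-\hb_{j-1}\|\le2r_{j-1}\}.
\]
\end{enumerate}
Return $\hb_m$.
\end{algo}

Since $\hb_j$ uses only the first $j$ fits, the algorithm follows the schedule.

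\section{Large Sample Properties}\label{sec:theory}

\subsection{Convergence Rate and Asymptotic Distribution}

\begin{assumption}\label{as:model}
\begin{enumerate}[label=(\alph*)]
\item $\Theta$ is compact and convex. The function $g$ is twice continuously differentiable in $\bb$, and both derivatives have norm at most $M$.
\item $|L'(y,z)|\le M$ for all $z$ in an interval $\mathcal Z$ that contains every $g(t;\bb)+u$ with $0\le u\le1$.
\item Each coordinate of $\{h(\cdot\,;\bb):\bb\in\Theta\}$ is a suitably measurable class of VC type with envelope $M^2$.
\item $0\le\hp\le M$ and $\hb_0\in\Theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:law}
\begin{enumerate}[label=(\alph*)]
\item $\pi_0\le M$.
\item $\bb^*\in\Theta$, $\Psi(\bb^*)=0$, and $\|\Psi(\bb)\|\ge\|\bb-\bb^*\|/M$ on $\Theta$.
\item For all $(t,x)$, the function $q(\cdot\,;t,x)$ is $S$ times continuously differentiable on $\mathcal Z$, and its derivatives of orders $1,\ldots,S$ are bounded by $M$.
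\item $\|\hp-\pi_0\|_{P,2}\le\ep$ and $\|\hb_0-\bb^*\|\le\eb$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:model} allows a discontinuous score. It covers the quantile loss with $g$ linear in $\bb$ and bounded regressors. For that loss, Assumption~\ref{as:law}(c) asks that the conditional distribution function of $Y$ have $S$ bounded derivatives in $y$. No smoothness in $t$ or $x$ is assumed.

\begin{thm}\label{thm:upper}
Suppose that Assumptions~\ref{as:model} and~\ref{as:law} hold, $N\ge8m$, and $\eb\le4^{-m-1}/M$.
\begin{enumerate}[label=(\alph*)]
\item There is a constant $C$, depending only on $m,S,M,p$ and the VC constants, such that with probability at least $1-C/\Lambda$,
\[
\|\hb_m-\bb^*\|\le\Lambda^C\min\{\eb,\ N^{-1/2}+\ep\emu+e_m\}.
\]
\item Let $P$ be fixed, with $\bb^*$ interior to $\Theta$ and $\bb\mapsto h(\cdot\,;\bb)$ continuous in $L_2(P)$ at $\bb^*$. Let $\ep\asymp N^{-\zeta_\pi}$, $\emu\asymp N^{-\zeta_\mu}$ and $\eb\asymp N^{-\zeta_\beta}$, where $0<\zeta_\pi\le\zeta_\beta<1/2$. If $\zeta_\pi+\zeta_\mu>1/2$, $e_m=o(N^{-1/2})$ and $\Lambda=\log N$, then
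\[
\hb_m-\bb^*=-\frac1N\sum_{i=1}^N\Sigma_0^{-1}\psi(Y_i,T_i,X_i)+o_P(N^{-1/2}).
\]
Hence $\hb_m$ is asymptotically normal and semiparametrically efficient.
\end{enumerate}
\end{thm}

For $S\ge2$, two fits in one round give $e_2=\ep\eb^2$, which is the term in the rate condition of BNNW. Two sequential fits give $e_2=\ep^2\eb^2$. Neither version needs an estimate of the derivative of $\mu_0$.

\begin{rem}
The exponents need not be known. Let $\eb=\ep$, and write $e_m=\ep^{\alpha_m}$. Run the algorithm with $N^{-1/(2\alpha_m)}\exp(-\sqrt{\log N})$ in place of $\ep$ and $\eb$, and with $\omega=n^{-1/2}$. Under the conditions of part (b), these numbers eventually dominate the true errors and the true product $\ep\emu$, respectively. The proof then gives the same expansion.
\end{rem}

\subsection{Minimax Lower Bound}

Fix $\tau\in(0,1)$ and consider the binary quantile model
\[
T\in\{0,1\},\quad X\in[0,1],\quad L'(y,z)=1(y\le z)-\tau,\quad g(t;\bb)=(1-t)\beta^{(0)}+t\beta^{(1)},
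\]
with $\Theta=[-1,1]^2$, $\mathcal Z=[-1,2]$, $\hp\equiv1$ and $\hb_0=0$. Define the minimax error $\mathfrak R$ as the infimum of those $r$ for which some procedure with the given schedule satisfies $\Pr(\|\hb-\bb^*\|>r)\le1/4$ for every law obeying Assumption~\ref{as:law} and every learner obeying \eqref{eq:learner}.

\begin{thm}\label{thm:lower}
Let $M$ exceed a constant depending only on $\tau$ and $S$. There is $c=c(m,S,\tau,M)>0$ such that, for every schedule and every $N\ge1$,
\[
\mathfrak R\ge c\min\{\eb,\ N^{-1/2}+\ep\emu+e_m\}.
\]
The same bound holds for estimating the quantile treatment effect $\beta^{*(1)}-\beta^{*(0)}$.
\end{thm}

Theorem~\ref{thm:upper}(a), with $\Lambda$ a large constant, matches this bound up to a constant factor. The term $e_m$ is present even when $\emu=0$ and $N$ is arbitrarily large. Since the output of a procedure is unrestricted, it cannot be removed by calibrating the weights on the fits, or by re-estimating the propensity score as a function of them.

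\begin{rem}\label{rem:scope}
The bound $\mathfrak R\ge ce_m$ remains valid if a fit may return, exactly, any linear functional of the conditional distribution function. This includes the conditional density at a point, which is the second estimate used by BNNW. The theorem does not cover learners that return the whole conditional distribution, labels whose threshold varies with the covariates or from unit to unit, or classes with known structure in $x$. It is proved for a binary treatment, and so shows that Theorem~\ref{thm:upper} cannot be improved for general treatment models as a class. For a particular continuous treatment model we claim only the upper bound.
\end{rem}

\subsection{The Number of Regressions}

When $\eb=\ep$, we have $e_j=\ep^{\alpha_j}$ with $\alpha_0=1$ and $\alpha_j=1+\sum_{i\in A_j}\alpha_{b_i}$. Table~\ref{tab} solves this recursion in the main cases. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following at once.

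\begin{cor}
In the setting of Theorem~\ref{thm:lower}, let $\eb=\ep=N^{-\zeta_\pi}$ with $0<\zeta_\pi<1/2$, and let $\emu=N^{-\zeta_\mu}$. Then $\mathfrak R\asymp N^{-1/2}+\ep\emu+\ep^{\alpha_m}$ as $N\to\infty$. In particular, $\sqrt N$-consistent estimation is possible if and only if
\[
\zeta_\pi+\zeta_\mu\ge1/2\qquad\text{and}\qquad\alpha_m\zeta_\pi\ge1/2 .
\]
\end{cor}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Schedule & Smoothness & $\alpha_m$\\
\midrule
One round of $m$ fits & any $S$ & $1+\min(m,S)$\\
$m$ sequential fits & $S=1$ & $m+1$\\
$m$ sequential fits & $S=2$ & $\mathsf F_{m+3}-1$\\
$m$ sequential fits & $S\ge m$ & $2^m$\\
Rounds of sizes $m_1,\ldots,m_K$ & $S\ge m$ & $\prod_k(m_k+1)$\\
$K$ rounds of at least $S$ fits each & any $S$ & $1+S+\dots+S^K$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents. The Fibonacci numbers are indexed by $\mathsf F_1=\mathsf F_2=1$.}\label{tab}
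\end{table}

Thus no bounded number of regressions gives rate double robustness for all $\zeta_\pi>0$. The number required grows slowly, however. For $S=2$ it is $\log(1/\zeta_\pi)/\log\{(1+\sqrt5)/2\}+O(1)$. For example, with $50$ covariates and twice differentiable weights, the neural network rate in \citet[Proposition 1]{wu} is $\zeta_\pi=2/55$, up to logarithms. If the product condition holds and $S=2$, five sequential fits then suffice, four do not, and no single round of fixed size does.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

We apply the following maximal inequality coordinatewise \citep[Theorem 2.14.1]{vw}. A suitably measurable class of VC type with envelope $F$ satisfies
\begin{equation}\label{eq:max}
\E\sup_f|(\PP_j-P)f|\le C\|F\|_{P,2}\,n_j^{-1/2}.
\end{equation}
Since $\mathcal B_j$ lies in a ball of radius $2r_{j-1}$ in $\R^p$, this covers any class with
\begin{equation}\label{eq:lip}
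|f_{\bb}|\le F,\qquad|f_{\bb}-f_{\bb'}|\le F\|\bb-\bb'\|/r_{j-1}\qquad(\bb,\bb'\in\mathcal B_j).
\end{equation}
For functions of $(t,x)$ satisfying \eqref{eq:lip}, the bound \eqref{eq:max} also holds for $\UU_jf-P(\pi_0f)$. Indeed, $\UU_j$ is an average, over permutations of $I_j$, of empirical measures of $\lfloor n_j/2\rfloor$ independent draws from $F_T\otimes F_X$, and the $L_2(F_T\otimes F_X)$ norm of $F$ is at most $\sqrt M\|F\|_{P,2}$.

Let $\mathcal E_j$ be the event that $\|\hb_k-\bb^*\|\le r_k$ for all $k\le j$. The event $\mathcal E_0$ is certain. At stage $j$ we condition on $I_1,\ldots,I_{j-1}$ and work on $\mathcal E_{j-1}$. Then $\mathcal B_j$ and the first $j$ nodes and fits are fixed, and $\bb^*\in\mathcal B_j$. The nodes lie in $\mathcal Z$ because $\delta_i\le4^{m+1}M\eb\le1$.

\medskip\noindent\emph{Step 1: the interpolation is stable.}
For $\bb\in\mathcal B_j$ and $i\le j$, we have $\|\bb-\hb_{b_i}\|\le3r_{j-1}+r_{b_i}\le4r_{b_i}$. Hence, for all $t$,
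\begin{equation}\label{eq:nodes}
\tfrac34\delta_i\le z_i(t)-g(t;\bb)\le\tfrac54\delta_i .
\end{equation}
If $i<k\le j$, then $\delta_k\le\delta_i/4$, and so $z_i(t)-z_k(t)\ge7\delta_i/16$. The nodes therefore do not meet. Every factor of $\ell_{ji}$ is bounded by $3$, and its gradient is bounded by $1/r_{j-1}$. Consequently $\ell_{ji}\dot g$ is bounded by $C$ and is $C/r_{j-1}$-Lipschitz on $\mathcal B_j$.

\medskip\noindent\emph{Step 2: the error of one stage.}
Since $|A_j|\le S$, the Lagrange remainder formula, \eqref{eq:learner} and \eqref{eq:nodes} give
\[
\sup_{\bb\in\mathcal B_j}\|\widehat\mu_j(\cdot\,;\bb)-\mu_0(\cdot\,;\bb)\|_{P,2}\le C\Big(\emu+\prod_{i\in A_j}r_{b_i}\Big).
\]
The conditional mean of $\widehat\Psi_j(\bb)$ is $\Psi(\bb)+P[(\hp-\pi_0)(\mu_0-\widehat\mu_j)(\cdot\,;\bb)]$. By the Cauchy--Schwarz inequality, it is within $C\Delta_j$ of $\Psi(\bb)$, where
\[
\Delta_j=\ep\emu+\ep\prod_{i\in A_j}r_{b_i}.
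\]
By Step 1, Assumption~\ref{as:model}(c) and \eqref{eq:max}, the conditional mean of $\sup_{\mathcal B_j}\|\widehat\Psi_j-\Psi\|$ is at most $C(n_j^{-1/2}+\Delta_j)$. If the minimization is carried out, then
\[
\|\hb_j-\bb^*\|\le M\|\Psi(\hb_j)\|\le M\Big(2\sup_{\mathcal B_j}\|\widehat\Psi_j-\Psi\|+1/N\Big).
\]
By Markov's inequality, with conditional probability at least $1-C/\Lambda$,
\begin{equation}\label{eq:stage}
\|\hb_j-\bb^*\|\le\Lambda(n_j^{-1/2}+\Delta_j).
\end{equation}
For $j<m$, either $r_j<r_{j-1}$ and the right side is $r_j$, or the minimization is skipped and $\mathcal E_j=\mathcal E_{j-1}$. Thus $\Pr(\mathcal E_{m-1})\ge1-C/\Lambda$.

\medskip\noindent\emph{Step 3: the radii.}
Suppose that $r_k\le B(\omega+e_k)$ for all $k<j$, with $B\ge1$. If $e_{b_i}\le\omega$ for some $i\in A_j$, then $\prod_{i\in A_j}r_{b_i}\le2B\omega$, as all radii are at most one. Otherwise $r_{b_i}\le2Be_{b_i}$ for all $i\in A_j$. In both cases
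\[
\ep\prod_{i\in A_j}r_{b_i}\le(2B)^S(\ep\omega+e_j),
\]
and so $r_j\le\Lambda\{1+(2B)^S\}(\omega+e_j)$. Starting from $B=1$, we may therefore take $B\le\Lambda^C$ at every stage. Since $n\ge\ep N/(4m)$,
\begin{equation}\label{eq:Delta}
\Delta_m\le\ep\emu+\Lambda^C\big(\ep^{1/2}N^{-1/2}+\ep^2\emu+e_m\big).
\end{equation}
Also $\|\hb_m-\bb^*\|\le3r_{m-1}\le3\eb$ on $\mathcal E_{m-1}$. With \eqref{eq:stage} for $j=m$, this proves (a).

\medskip\noindent\emph{Step 4: efficiency.}
Under the conditions of (b), $e_m$ has the order of a power of $N$. Hence \eqref{eq:Delta} gives $\Delta_m=o(N^{-1/2})$, and $\Pr(\mathcal E_{m-1})\to1$. Write $h_{\bb}=h(\cdot\,;\bb)$, $\dot g_{\bb}=\dot g(\cdot\,;\bb)$ and $q^*(t,x)=q(g(t;\bb^*);t,x)$. Since $\sum_i\ell_{mi}=1$,
\[
Q_{\bb}:=\widehat\mu_m(\cdot\,;\bb)-\mu^*=\sum_{i\in A_m}\ell_{mi}(\cdot\,;\bb)\,\dot g_{\bb}\,(\widehat q_i-q^*)+q^*(\dot g_{\bb}-\dot g_{\bb^*}).
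\]
This class satisfies \eqref{eq:lip} with $F=C(r_{m-1}+\sum_i|\widehat q_i-q^*|)$, and $\|F\|_{P,2}\le C(\emu+\eb)\to0$ by \eqref{eq:nodes}. Now decompose
\begin{align*}
\widehat\Psi_m(\bb)={}&\PP_m[\pi_0(h_{\bb^*}-\mu^*)]+\UU_m\mu^*\\
&+\PP_m[\pi_0(h_{\bb}-h_{\bb^*})]+\PP_m[(\hp-\pi_0)(h_{\bb}-\mu^*)]-\PP_m[\hp Q_{\bb}]+\UU_mQ_{\bb}.
\end{align*}
The first line has mean zero. By the Hoeffding decomposition it equals $\PP_m\psi+O_P(1/N)$. Each term of the second line is within $o_P(N^{-1/2})$ of its conditional mean, uniformly on $\mathcal B_m$. For the first term this is asymptotic equicontinuity of the Donsker class $\{\pi_0h_{\bb}\}$. For the other three it follows from \eqref{eq:max}, because the envelopes tend to zero in $L_2(P)$. The means add up to $\Psi(\bb)+O(\Delta_m)$. So, uniformly on $\mathcal B_m$,
\[
\widehat\Psi_m(\bb)=\Psi(\bb)+\PP_m\psi+o_P(N^{-1/2}).
\]

The map $\Psi$ is differentiable by \eqref{eq:index} and dominated convergence, and $\Sigma_0$ is invertible by Assumption~\ref{as:law}(b). We have $r_{m-1}\ge\min(\eb,\Lambda N^{-1/2})$, so $\sqrt N r_{m-1}\to\infty$. The point $\bb^*-\Sigma_0^{-1}\PP_m\psi$ therefore lies in $\mathcal B_m$ with probability tending to one. At this point $\widehat\Psi_m$ is $o_P(N^{-1/2})$, and hence it is so at $\hb_m$. Thus $\Psi(\hb_m)=-\PP_m\psi+o_P(N^{-1/2})$. Assumption~\ref{as:law}(b) gives $\hb_m-\bb^*=O_P(N^{-1/2})$, and linearizing $\Psi$ gives $\hb_m-\bb^*=-\Sigma_0^{-1}\PP_m\psi+o_P(N^{-1/2})$. Finally $n_m/N\to1$, so $\PP_m\psi$ differs from the full-sample mean by $o_P(N^{-1/2})$. \qed

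\section{Finding a Zero from Linear Information}\label{app:root}

\subsection{The hard instance}

For $0<\rho\le1$, let $\gamma_\rho(z)=(\rho,z,\ldots,z^m)\in\R^{m+1}$. Put $\chi(u)=\{u(1-u)\}^{S+1}$, and let $\Gamma$ be the $1$-periodic extension of $\chi\gamma_1$ from $[0,1)$. It is $S$ times continuously differentiable. With $\rho=\eb/\ep$ and $D=(m+1)^2$, define
\begin{equation}\label{eq:phi}
\phi(z)=c_0\ep\Big(\gamma_\rho(z),\ e_0^S\,\Gamma(z/e_0),\ \ldots,\ e_{m-1}^S\,\Gamma(z/e_{m-1})\Big)\in\R^D .
\end{equation}
On $[-2,2]$, the derivatives of $\phi$ of orders $0,\ldots,S$ are bounded by $Cc_0\ep$. Take $c_0\le1/8$ small enough that $\|\phi'\|\le1/4$ there. For $\|a\|\le2$, the function
\[
f_a(z)=z+a^\top\phi(z)
\]
has $1/2\le f_a'\le3/2$ and $|f_a(0)|\le2c_0\eb$. So it has a unique zero $\theta(a)$ in $[-1,1]$. This zero is continuous in $a$, and $|\theta(a)|\le\eb/2$.

A \emph{linear scheme} observes $w_1^\top a,\ldots,w_m^\top a$, where $w_i\in\R^D$ is a Borel function of the first $b_i$ observations. It returns a Borel function $\widehat\theta$ of all $m$ observations. Let $\Pi$ be the standard Gaussian law on $\R^D$ conditioned on $\|a\|\le1$.

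\begin{prop}\label{prop:root}
There is $c=c(m,S,c_0)>0$ such that every linear scheme satisfies
\[
\Pi\{|\widehat\theta-\theta(a)|\ge ce_m\}\ge1/2 .
\]
\end{prop}

The proof uses two lemmas. The first says that, for polynomials, an arbitrary linear functional is no more informative at $z$ than an evaluation at the nearest of a bounded number of points. It is essential that these points do not depend on later functionals. The second says that the zero is unlikely to be very close to points chosen in advance.

\subsection{Two lemmas}

\begin{lem}\label{lem:curve}
There are $J,c>0$, depending only on $m$, with the following property. Let $0<\rho\le1$ and $w_1,\ldots,w_m\in\R^{m+1}$. There are nonempty sets $Z_i\subset\R$ of at most $J$ points, with $Z_i$ a Borel function of $(\rho,w_1,\ldots,w_i)$, such that for $|z|\le\rho$ and $j\le m$,
\[
\dist\big(\gamma_\rho(z),\spn\{w_1,\ldots,w_j\}\big)\ge c\min\Big\{\rho,\ \prod_{i=1}^j\min\big(1,\dist(z,Z_i)\big)\Big\}.
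\]
\end{lem}

\begin{proof}
Write $\gamma=\gamma_\rho$ and $W_i=\spn\{w_1,\ldots,w_i\}$. For $i+k\le m$, let
\[
\sigma_{i,k}(z)=\dist\big(\gamma^{(k)}(z),\ W_i+\spn\{\gamma^{(l)}(z):l<k\}\big).
\]
We must bound $\sigma_{j,0}$ from below.

Clearly $\sigma_{0,0}\ge\rho$. For $k\ge1$, choose $v$ with $v^\top\gamma(y)=(y-z)^k$ for all $y$. Since $|z|\le\rho$, we have $\|v\|\le2^k$. Moreover $v$ is orthogonal to $\gamma^{(l)}(z)$ for $l<k$, and $v^\top\gamma^{(k)}(z)=k!$. Hence $\sigma_{0,k}\ge k!/2^k\ge1/2$.

Now fix $i\ge1$ and $k\le m-i$. Let $\widetilde\gamma$ and $w$ be the projections of $\gamma$ and $w_i$ onto $W_{i-1}^\perp$, a space of dimension at least $k+2$. In an orthonormal basis of this space, the coordinates of $\widetilde\gamma$ are linearly independent polynomials. So the Wronskian of any $k+2$ of them is not identically zero. Let $G_l(z)$ be the Gram determinant of $\widetilde\gamma(z),\ldots,\widetilde\gamma^{(l)}(z)$. It follows that $G_k$ and $G_{k+1}$ are nonzero polynomials. Away from their zeros, write
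\begin{equation}\label{eq:decomp}
w=\sum_{l=0}^k\kappa_l(z)\widetilde\gamma^{(l)}(z)+R(z),\qquad R(z)\perp\widetilde\gamma(z),\ldots,\widetilde\gamma^{(k)}(z).
\end{equation}
By Cramer's rule, the $\kappa_l$ are rational and $G_kR$ is a vector of polynomials. The degrees of $G_k$, $G_{k+1}$ and $G_kR$ are at most $n_0=2m(m+1)$.

Let $Z_i$ consist of $0$ and the real parts of all complex zeros of $G_k$, of $G_{k+1}$, and of those standard coordinates of $G_kR$ that are not identically zero, for all $k\le m-i$. This set has bounded size, and it depends semialgebraically on $(\rho,w_1,\ldots,w_i)$ alone.

Suppose that $d_i=\dist(z,Z_i)>0$. Each of the polynomials just listed has logarithmic derivative at most $n_0/d_i$ in absolute value at $z$. Applying this to each coordinate of $R=(G_kR)/G_k$ gives $\|R'\|\le2n_0\|R\|/d_i$. Next differentiate \eqref{eq:decomp}, whose left side is constant, and project orthogonally to $\widetilde\gamma,\ldots,\widetilde\gamma^{(k)}$. Only $\kappa_k\widetilde\gamma^{(k+1)}$ and $R'$ contribute, and therefore
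\begin{equation}\label{eq:key}
|\kappa_k|\,\sigma_{i-1,k+1}\le\|R'\|\le2n_0\|R\|/d_i .
\end{equation}
Let $u$ be the component of $\widetilde\gamma^{(k)}$ orthogonal to the lower derivatives, so that $\|u\|=\sigma_{i-1,k}>0$. The corresponding component of $w$ is $\kappa_ku+R$, with $R\perp u$. Hence $\sigma_{i,k}=\dist(u,\spn\{\kappa_ku+R\})$. If $R\ne0$, this gives
\[
\sigma_{i,k}^{-2}=\sigma_{i-1,k}^{-2}+\kappa_k^2/\|R\|^2 .
\]
If $R=0$, then $\kappa_k=0$ by \eqref{eq:key}, and $\sigma_{i,k}=\sigma_{i-1,k}$. In both cases \eqref{eq:key} yields
\[
\frac1{\sigma_{i,k}}\le\frac1{\sigma_{i-1,k}}+\frac{2n_0}{d_i\,\sigma_{i-1,k+1}} .
\]

If $d_i=0$ for some $i\le j$, the claim is trivial. Otherwise, iterating the last inequality from $(j,0)$ gives
\[
\frac1{\sigma_{j,0}}\le\sum_{E\subset\{1,\ldots,j\}}\frac{(2n_0)^{|E|}}{\sigma_{0,|E|}\prod_{i\in E}d_i}\le\frac1\rho+\frac{C}{\prod_{i\le j}\min(1,d_i)}.\qedhere
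\]
\end{proof}

Return to a linear scheme, and put $W_j=\spn\{w_1,\ldots,w_j\}\subset\R^D$. The uncertainty that remains at the zero after $j$ observations is measured by
\[
s_j=\dist\big(\phi(\theta(a)),W_j\big).
\]

\begin{lem}\label{lem:anti}
Let $e>0$ and $0<\eta\le1$. Let $Z\subset\R$ be determined by the first $j$ observations, and have at most $J$ points in each closed interval of length $e$. Then
\[
\Pi\{s_j\ge e,\ \dist(\theta(a),Z)\le\eta e\}\le CJ\eta,
\]
where $C$ depends only on $D$.
\end{lem}

\begin{proof}
It suffices to bound the standard Gaussian measure of this event within the unit ball. Given the first $j$ observations, $W_j$ and $Z$ are fixed. By induction on $j$, the conditional law of $a$ is the standard Gaussian law on the affine space $\mathcal A$, parallel to $W_j^\perp$, that is consistent with these observations. Its density is at most one. So it is enough to bound volume in $\mathcal A$. Put $k=\dim\mathcal A\ge1$, and let $V_k$ be the volume of the unit ball in $\R^k$.

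For $y\in Z$, let
\[
E_y=\{a\in\mathcal A:\ \|a\|\le1,\ s_j\ge e,\ |\theta(a)-y|\le\eta e\}.
\]
Discard the empty sets. For each remaining $y$, pick $a_y\in E_y$, and put $z_y=\theta(a_y)$ and $\sigma_y=\dist(\phi(z_y),W_j)\ge e$. On $\mathcal A$, the map $a\mapsto f_a(z_y)$ is affine, vanishes at $a_y$, and has gradient of norm $\sigma_y$. On $E_y$ we have $|f_a(z_y)|\le\frac32|z_y-\theta(a)|\le3\eta e$. Thus $E_y$ lies in a slab of width $6\eta e/\sigma_y$, and
\[
\operatorname{vol}E_y\le2^{k-1}\cdot6\eta e/\sigma_y .
\]

To sum these bounds, consider $E_y'=\{a\in\mathcal A:\|a-a_y\|\le1,\ |f_a(z_y)|\le e\}$. It contains a unit ball compressed in one direction by the factor $e/\sigma_y\le1$, so $\operatorname{vol}E'_y\ge V_ke/\sigma_y$. Every $a\in E'_y$ satisfies $\|a\|\le2$ and $|\theta(a)-y|\le2e+\eta e\le3e$. Hence no point lies in more than $6J$ of the sets $E'_y$, and $\sum_ye/\sigma_y\le6J2^k$. Therefore $\sum_y\operatorname{vol}E_y\le18\cdot4^kJ\eta$.
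\end{proof}

\subsection{Proof of Proposition~\ref{prop:root}}

For a random variable $U\ge0$ and a number $u>0$, write $U\succeq u$ if for each $\eta>0$ there is $c>0$, depending only on $(\eta,m,S,c_0)$, such that $\Pi(U<cu)\le\eta$. This relation is preserved by finite products and minima. Write $\theta=\theta(a)$. Applying Lemma~\ref{lem:anti} with a small multiple of $e$ gives the following rule.

\begin{quote}
$(\ast)$ Suppose that $s_k\succeq e_k$ and $0<e\le e_k$. Let $Z$ be determined by the first $k$ observations, with at most $2J$ points in each closed interval of length $e$, where $J$ is as in Lemma~\ref{lem:curve}. Then $\dist(\theta,Z)\succeq e$.
\end{quote}

We prove by induction that $s_j\succeq e_j$ for $0\le j\le m$. First, $s_0=\|\phi(\theta)\|\ge c_0e_0$. Let $j\ge1$. Projection onto one of the blocks of \eqref{eq:phi} does not increase distances, so $s_j$ can be bounded below by applying Lemma~\ref{lem:curve} to the projections of $w_1,\ldots,w_j$. The schedule is nondecreasing, so the resulting set $Z_i$ is determined by the first $b_i$ observations, and $b_i<j$.

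If $j\le S$, use the first block, noting that $|\theta|\le\eb\le\rho$. By $(\ast)$, $\dist(\theta,Z_i)\succeq e_{b_i}$. Hence
\[
s_j\succeq\ep\min\Big\{\rho,\prod_{i\le j}e_{b_i}\Big\}=\min(e_0,e_j)=e_j .
\]

If $j>S$, use the periodic block with period $\lambda=e_{b_{j-S+1}}$. Let $u$ be the fractional part of $\theta/\lambda$. Lemma~\ref{lem:curve} with $\rho=1$ gives
\[
s_j\ge c\,\ep\lambda^S\chi(u)\prod_{i\le j}\min\big(1,\dist(u,Z_i)\big).
\]
Rule $(\ast)$, with $k=0$, $e=\lambda$ and $Z=\lambda\mathbb Z$, shows that $\chi(u)\succeq1$. With $k=b_i$, $e=\min(\lambda,e_{b_i})$ and $Z=\lambda(Z_i+\mathbb Z)$, it shows that $\dist(u,Z_i)\succeq\min(1,e_{b_i}/\lambda)$. Now $e_{b_i}\ge\lambda$ for $i\le j-S$, and $e_{b_i}\le\lambda$ for the $S$ indices in $A_j$. Therefore
\[
s_j\succeq\ep\lambda^S\prod_{i\in A_j}(e_{b_i}/\lambda)=e_j .
\]
This completes the induction. Finally, apply $(\ast)$ with $k=m$, $e=e_m$ and $Z=\{\widehat\theta\}$. \qed

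\section{Proof of Theorem~\ref{thm:lower}}

Since $e_m\le\eb$, it suffices to bound $\mathfrak R$ below by constant multiples of $e_m$, $\min(\eb,\ep\emu)$ and $\min(\eb,N^{-1/2})$ separately. In each construction $\beta^{*(0)}=0$, so the bounds also apply to the quantile treatment effect.

Put $c_\tau=\min(\tau,1-\tau)/4$. Fix a distribution function $F_0$ with a smooth, compactly supported density and with $F_0(y)=\tau+c_\tau y$ on $[-2,2]$. Fix a smooth function $\vartheta$ that equals one on $[-1,1]$ and is supported in $(-2,2)$.

\subsection{The term $e_m$}\label{app:em}

A fit is an entire function of $x$, and it can be combined with the sample. We construct laws under which this still reveals only one linear functional of $a$. The device of randomizing over many small cells follows \citet{rr}, \citet{bkw} and \citet{jin}.

\medskip\noindent\emph{The laws.}
Let $\nu_0$ be the uniform density on the ball of radius $2$ in $\R^D$. Let $\nu_1$ be a symmetric Lipschitz density supported in the unit ball. Put $\varepsilon=c_1\ep$ for a small constant $c_1\le1$, and split $[0,1]$ into $H$ equal cells. Draw $a\sim\Pi$. Independently for each cell $l$, draw independent fair coins $T'_l,B_l\in\{0,1\}$ and a vector $\xi_l\sim\nu_{B_l}$, and set
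\begin{equation}\label{eq:v}
v_l=\xi_l+\varepsilon B_l(1-T'_l)\,a .
\end{equation}
Then $\|v_l\|\le2$ and $\E(v_l\mid a)=\varepsilon a/4$. Given $a$, the density of $v_l$ is $(\nu_0+\nu_1)/2$ when $T'_l=1$, and $\{\nu_0+\nu_1(\cdot-\varepsilon a)\}/2$ when $T'_l=0$. Both are at least $\nu_0/2$, and they differ by at most $C\varepsilon$. Hence
\[
p_l:=\Pr(T'_l=1\mid a,v_l)\quad\text{satisfies}\quad|p_l-1/2|\le C\varepsilon .
\]
Let $\Phi=(4c_\tau/\varepsilon)\vartheta\phi$, with $\phi$ as in \eqref{eq:phi}. Given $a$ and $v=(v_l)$, define $P_{a,v}$ as follows. The covariate $X$ is uniform. For $X$ in cell $l$, the treatment is Bernoulli$(p_l)$, and $Y$ has conditional distribution function $F_0+T\,v_l^\top\Phi$.

Choose $c_1$ so small that $1/4\le p_l\le3/4$ and $|\pi_0-1|\le\ep$. The derivatives of $\Phi$ up to order $S$ are at most $Cc_0/c_1$. Choose $c_0$ so small that those of $v_l^\top\Phi$ are at most $c_\tau/2$. Then $F_0+v_l^\top\Phi$ is a distribution function, with slope at least $c_\tau/2$ on $[-2,2]$. Put $\bar a=4(\varepsilon H)^{-1}\sum_lv_l$. On $\Theta$,
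\[
\Psi(\bb)=c_\tau\big(\Pr(T=0)\,\beta^{(0)},\ \Pr(T=1)\,f_{\bar a}(\beta^{(1)})\big).
\]
If $\|\bar a\|\le2$, it follows that $\bb^*=(0,\theta(\bar a))$, and that Assumption~\ref{as:law} holds once $M$ exceeds a constant depending on $\tau$ and $S$. As $H\to\infty$ with everything else fixed, $\bar a-a\to0$ in probability.

\medskip\noindent\emph{The sample.}
Draw independent uniform variables $X_i,U_i$ for $i\le N$. Give the first observation in cell $l$ the treatment $T'_l$, and give later ones fresh Bernoulli$(p_l)$ treatments. Generate $Y_i$ from $U_i$ by the quantile transform. Given $(a,v)$, the $T'_l$ are independent Bernoulli$(p_l)$ variables, so this is an independent sample from $P_{a,v}$.

Let $\Xi$ collect all $(T'_l,B_l,\xi_l)$, all $(X_i,U_i)$, and the randomization of the procedure. It is independent of $a$. Define a second sample from $\Xi$ alone, by giving every observation in cell $l$ the treatment $T'_l$ and the outcome distribution $F_0+T'_l\,\xi_l^\top\Phi$. By \eqref{eq:v}, $v_l=\xi_l$ whenever $T'_l=1$. The two samples therefore agree unless two observations share a cell, which has probability at most $N^2/H$.

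\medskip\noindent\emph{The fits.}
Let the learner be exact. For a label $\varphi$, put $w=\int\varphi(y,1)\Phi'(y)\,dy$. The fit at $(t,x)$, with $x$ in cell $l$, is
\[
\int\varphi(y,t)\,dF_0(y)+t\big\{w^\top\xi_l+\varepsilon B_l(1-T'_l)\,w^\top a\big\}.
\]
Given $\Xi$ and $\varphi$, this whole function is determined by the number $w^\top a$. The same is true for any other linear functional of the conditional distribution function, with $w$ its value on $\Phi$, as claimed in Remark~\ref{rem:scope}.

For each fixed $\Xi$, the procedure run on the second sample is thus a linear scheme with the same schedule. By Proposition~\ref{prop:root}, its estimate of $\beta^{*(1)}$ misses $\theta(a)$ by at least $ce_m$ with probability at least $1/2$. Let $H\to\infty$. With probability at least $1/2-o(1)$, we have $\|\bar a\|\le2$ and the procedure run on the actual sample misses $\theta(\bar a)$ by more than $ce_m/2$. So for some admissible $P_{a,v}$, this error has probability greater than $1/4$. Hence $\mathfrak R\ge ce_m/2$.

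\subsection{The other two terms}

Let $u=\min(\eb,\ep\emu)$, which we may assume positive. Repeat the construction of Section~\ref{app:em} with $D=1$, $a$ uniform on $\{-1,1\}$, and $\phi\equiv c_0u$. Then $\theta(a)=-c_0ua$. Let the learner return $\int\varphi(y,t)\,dF_0(y)$. Its error is at most $2M\int|\Phi'|\le CM(c_0/c_1)\emu$, so \eqref{eq:learner} holds for small $c_0$. On the second sample the output is a function of $\Xi$, and is independent of $a$. It misses $\theta(a)$ by at least $c_0u$ with probability at least $1/2$. Letting $H\to\infty$ gives $\mathfrak R\ge c_0u/2$.

Finally, let $u=\min(\eb,N^{-1/2})/4$. Let $v(x)$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1]$. Under $P_\pm$, let $X$ have density $1\pm uv$, let $T$ be an independent fair coin, and let $Y$ have conditional distribution function $F_0+c_0c_\tau Tv(X)\vartheta$. For small $c_0$ both laws satisfy Assumption~\ref{as:law}, with $\pi_0\equiv1$ and $\beta^{*(1)}=\mp c_0u$. The exact learner is the same for both. Each $P_\pm^N$ has $\chi^2$ divergence $(1+u^2)^N-1\le e^{1/16}-1$ from the corresponding law with uniform $X$. Their total variation distance is thus at most $(e^{1/16}-1)^{1/2}<1/3$. Under one of the two laws, any procedure errs by at least $c_0u$ with probability at least $1/3$. Hence $\mathfrak R\ge c_0u$. \qed

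\begin{thebibliography}{99}

\bibitem[Ai et~al.(2021)]{ai}
Ai, C., Linton, O., Motegi, K. and Zhang, Z. (2021). A unified framework for efficient estimation of general treatment models. \emph{Quantitative Economics} 12, 779--816.

\bibitem[Balakrishnan et~al.(2023)]{bkw}
Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem[Belloni et~al.(2017)]{belloni}
Belloni, A., Chernozhukov, V., Fern\'andez-Val, I. and Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. \emph{Econometrica} 85, 233--298.

\bibitem[Castro Mar\'in(2026)]{castro}
Castro Mar\'in, R. A. (2026). Order barriers under query budgets: the Kung--Traub conjecture as a corollary. Preprint, doi:10.5281/zenodo.23873507.

\bibitem[Chernozhukov et~al.(2018)]{ccddhnr}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal} 21, C1--C68.

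\bibitem[Colbrook(2026)]{colbrook}
Colbrook, M. J. (2026). Adversarial Wronskians: a proof of the Kung--Traub conjecture. arXiv:2610.40660.

\bibitem[Jin and Syrgkanis(2024)]{jin}
Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

\bibitem[Kallus et~al.(2024)]{kallus}
Kallus, N., Mao, X. and Uehara, M. (2024). Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. \emph{Journal of Machine Learning Research} 25. arXiv:1912.12945.

\bibitem[Kung and Traub(1974)]{kt}
Kung, H. T. and Traub, J. F. (1974). Optimal order of one-point and multipoint iteration. \emph{Journal of the ACM} 21, 643--651.

\bibitem[Robins and Ritov(1997)]{rr}
Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

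\bibitem[van der Vaart and Wellner(1996)]{vw}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wasilkowski(1981)]{was}
Wasilkowski, G. W. (1981). $n$-Evaluation conjecture for multipoint iterations for the solution of scalar nonlinear equations. \emph{Journal of the ACM} 28.

\bibitem[Wo\'zniakowski(1976)]{woz}
Wo\'zniakowski, H. (1976). Maximal order of multipoint iterations using $n$ evaluations. In \emph{Analytic Computational Complexity}. Academic Press.

\bibitem[Wu et~al.(2025)]{wu}
Wu, Z., Wang, M., Huang, W. and Zhang, Z. (2025). A new and efficient debiased estimation of general treatment models by balanced neural networks weighting. arXiv:2507.04044.

\bibitem[Zhang et~al.(2026)]{zhang}
Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

\end{thebibliography}
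\end{document}
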